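# Sign-Full Random Projections with a Short Tag

Claude

*Autonomous unpublished manuscript*

## Abstract

Sign-full random projections (Li, 2018) estimate the cosine similarity $\rho$ from the signs of $k$ projections of a stored vector and the unquantized projections of a query. As $\rho\to1$, Li's recommended estimator has $\frac4{3\pi}\approx0.424$ times the variance of the sign-sign estimator. For the maximum likelihood estimator (MLE) the ratio is about $0.36$.

We show that a short *tag*, stored beside the signs, lowers the variance below that of the MLE at every $\rho\ne0$. A single bit is enough. For tags of any length $B\to\infty$ with $B=o(k)$, we determine the optimal asymptotic variance exactly, and one tag attains it for all $\rho$. The result holds for every scalar quantizer and for both independent and orthogonal projections. It also strictly improves the estimators of RaBitQ and EDEN at every $\rho\neq0$.

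At high similarity the optimal ratio is at most $\frac8{15}-\frac{3\sqrt2}{20}\approx0.321$, and an estimator using one inner product reaches $\frac{2(3-\sqrt2)}{3\pi}\approx0.337$. If $k$ is at most proportional to the dimension, no projection matrix with $o(k)$ tag bits can go below about $0.312$. All proofs are given in the appendices.

## 1. Introduction

Let $u,v\in\mathbb R^D$ be unit vectors with $\rho=\langle u,v\rangle\in(-1,1)$. A random $k\times D$ matrix $R$ maps them to $x=Ru$ and $y=Rv$. If $R$ has iid $N(0,1)$ entries, the pairs $(x_j,y_j)$ are iid standard normal with correlation $\rho$. An estimator with asymptotic variance $V/k$ is said to have *variance factor* $V$. With $x$ and $y$ both available, the best factor is
$$V_{f,m}=\frac{(1-\rho^2)^2}{1+\rho^2}.$$

### 1.1 Sign-Sign and Sign-Full Random Projections

Keeping only the signs of both vectors (Goemans and Williamson, 1995; Charikar, 2002) gives the factor $V_1=(1-\rho^2)\cos^{-1}\rho\,(\pi-\cos^{-1}\rho)$. Li (2018) stores $s_j=\mathrm{sgn}(x_j)$ and leaves the query unquantized. With $w_-=\max(-w,0)$, he proposes
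$$\hat\rho_s=1-\frac{\sqrt{2\pi}}k\sum_{j=1}^k(s_jy_j)_-$$
and a normalized version $\hat\rho_{s,n}$. Their factors $V_s$ and $V_{s,n}$ are asymptotic to $\frac4{3\pi}V_1$ as $\rho\to1$. The factor $V_m$ of the MLE is the Cramér–Rao limit for these data. Li and Li (2019) treat quantizers with more levels. The linear statistic $\sum s_jy_j$ is used in QJL (Zandieh et al., 2024) and, with fast transforms, by Smola (2026).

Part of the error of these estimators is fixed before the query arrives. For example, if unusually many $x_j$ lie near zero, a nearby query will see unusually many sign changes. The encoder can record such deviations in very few bits. We determine exactly how much this helps.

### 1.2 Estimators Based on a Stored Gain

DRIVE and EDEN (Vargaftik et al., 2021, 2022) and RaBitQ (Gao and Long, 2024) use orthogonal projections. They store the quantized values $c(x_j)$ and one real number, and estimate $\rho$ by $\sum c(x_j)y_j/\sum c(x_j)x_j$. For $k/D\to\alpha$ the variance factor is
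$$V_e=(1-\rho^2)\left(\frac{E\,c(x)^2}{(E\,x\,c(x))^2}-\alpha\right),\qquad x\sim N(0,1).\tag{1}$$
Those papers take $\alpha=1$; the general formula follows from Lemma 3 below. Ann et al. (2026) find that these estimators have smaller inner product error than TurboQuant (Zandieh et al., 2025). For signs and $\alpha=1$, we get $V_e=(\frac\pi2-1)(1-\rho^2)$. This is below $V_m$ near $\rho=0$, but $V_e/V_m\to\infty$ as $\rho\to1$.

### 1.3 Estimators Based on Marginal Information and on General Codes

Sending marginal statistics at zero rate is an idea of Zhang and Berger (1988), Amari and Han (1989) and Han and Amari (1995). The last paper computes the resulting Fisher information for finite alphabets, and our upper bound adapts this idea. Marginal information is also used by Bickel et al. (1991) and Li et al. (2006). Our contributions are the matching lower bound against arbitrary tags, the orthogonal case, the explicit improvements, and the lower bound for arbitrary projection matrices.

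Codes that abandon coordinatewise quantization can do better. Hadar and Shayevitz (2019) obtain the factor $(1-\rho^2)/(2\ln2)$ from $2^k$ samples. Hadar et al. (2019) obtain $(1-\rho^2)^2/(2\ln2)$ with an encoder tuned to $\rho$. Our optimality statements concern sketches that keep the $k$ quantized projections.

## 2. Estimators for Tagged Sign-Full Random Projections

Let $Q$ partition $\mathbb R$ into finitely many intervals of positive length, at least two. The main example is $Q=\mathrm{sgn}$. A *scheme* stores $U_j=Q(x_j)$ for $j\le k$, together with a tag $M$ of $B_k$ bits that does not depend on $v$. Shared randomness is allowed. We consider two designs.

- **(G)** $R$ has iid $N(0,1)$ entries and $D\ge2$ is arbitrary. The tag is computed from $x$, and the estimate from $(U,M,y)$. We set $\alpha=0$.
- **(O)** $R/\sqrt D$ consists of $k$ rows of a Haar orthogonal matrix, and $k/D\to\alpha\in(0,1]$. The tag is any function of $(u,R)$, and the estimate is any function of $(U,M,v,R)$.

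If $B_k=o(k)$, the tag can replace $o(k)$ of the projections without changing any variance factor. It therefore needs no additional storage. We measure accuracy by the local risk
$$\mathcal R_k(\rho)=k\sup\left\{E(\hat\rho-\langle u,v\rangle)^2:\ |\langle u,v\rangle-\rho|\le k^{-1/4}\right\}.$$

In expectations without indices, $(x,y)$ is one standard normal pair with correlation $\rho$, and $U=Q(x)$. Put
$$t=\sqrt{1-\rho^2},\qquad \lambda=\frac\rho t,\qquad z=\frac{y-\rho x}t,\qquad S=\frac{xz}t-\frac{\rho(z^2-1)}{t^2}.$$
Here $S$ is the score for $\rho$. It satisfies $E[S|x]=E[S|y]=0$ and $ES^2=1/V_{f,m}$. For square-integrable $\psi=\psi(U,y)$, define
$$V[\psi]=\frac{E\,\mathrm{Var}(\psi|x)}{(E\,\psi S)^2},\qquad V_*=\inf_\psi V[\psi],$$
where $V[\psi]=\infty$ if $E\psi S=0$. The value $V_*$ can be computed from the alternating conditional expectations
$$S_0=E[S|U,y],\quad S_1=E[S_0|x],\quad S_2=E[S_1|U,y],\quad\dots$$
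The MLE without a tag has $1/V_m=ES_0^2$, which is the first term of the series below.

**Lemma 1.** *Let $\mathcal H=\{h\in L^2:E[h|x]=E[h|U,y]=0\}$. Then*
$$\frac1{V_*}=\sum_{n\ge0}ES_n^2=\min_{h\in\mathcal H}E(S-h)^2,\qquad ES_n^2\le\frac{\rho^{2n}}{V_m}.$$

**Proof:** See Appendix A. □

Our main result identifies the optimal variance factor.

**Theorem 1.** *Consider either design and any $Q$.*

*(a) If $B_k\to\infty$, however slowly, there is one sequence of schemes such that, for every $\rho\in(-1,1)$,*
$$\limsup_{k\to\infty}\mathcal R_k(\rho)\le V_*-\alpha V_{f,m}.$$

*(b) If $B_k=o(k)$, then for every sequence of schemes and every $\rho\in(-1,1)$,*
$$\liminf_{k\to\infty}\mathcal R_k(\rho)\ge V_*-\alpha V_{f,m}.$$

**Proof:** See Appendix B. □

The tag in (a) consists of rounded averages of polynomials in the $x_j$. The resulting factor is strictly below both earlier benchmarks.

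**Theorem 2.** *Let $\rho\ne0$ and $\alpha\in[0,1]$. For every $Q$, and every $c$ that is constant on the cells of $Q$ with $E\,x\,c(x)\neq0$,*
$$V_*<V_m\qquad\text{and}\qquad V_*-\alpha V_{f,m}<V_e.$$

**Proof:** See Appendix C. □

For the rest of the main text, $Q=\mathrm{sgn}$. The statistic $\sum(s_jy_j)_-=\frac12(\|y\|_1-\langle s,y\rangle)$ costs one inner product per stored vector. With a tag, it already beats the MLE at high similarity (see Lemma 2).

**Theorem 3.** *If $B_k\to\infty$, there are schemes whose estimates depend only on $\hat\rho_s$, $\|y\|^2$ and the tag, and which satisfy $\limsup\mathcal R_k(\rho)\le V_c-\alpha V_{f,m}$ for every $\rho$. Here*
$$V_c=2(1-\rho^2)\cos^{-1}\rho+\rho^2\cos^{-1}(\rho^2)-\sqrt{1-\rho^4}-\frac{(1-\rho^2)(1-\rho)^4}{2(1+\rho^2)},$$
*and $V_c\le\min(V_s,V_{s,n})$.*

**Proof:** See Appendix D. □

For $k=D$, this factor is $0.073$ at $\rho=0.9$ and $0.0028$ at $\rho=0.99$. The corresponding RaBitQ factors are $0.108$ and $0.0114$.

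Even a one-bit tag gives a first-order gain.

**Theorem 4.** *In design (G), let $\hat\rho_m$ be the sign-full MLE and let $M=\mathrm{sgn}(\|x\|^2-k)$. Put*
$$\hat\rho_b=\hat\rho_m-\frac{M\hat\rho_m(1-\hat\rho_m^2)^2}{\sqrt{\pi k}}.$$
*Then $\sqrt k(\hat\rho_b-\rho)$ converges in distribution to a centered law with variance $V_m-\rho^2(1-\rho^2)^4/\pi$.*

**Proof:** See Appendix E. □

## 3. A Lower Bound for Arbitrary Projections

One might hope to gain more from correlated, sparse or structured projections. The next bound covers all of these. Let $\phi,\Phi$ be the standard normal density and distribution function, let $Z\sim N(0,1)$, and put
$$\iota(w)=\frac{\phi(w)^2}{\Phi(w)\Phi(-w)},\qquad V_\circ=\frac{V_{f,m}}{E\,\iota(\sqrt2\lambda Z)}.$$

**Theorem 5.** *Let $R$ have any distribution not depending on $u,v$, and let $k/D\to\alpha\in[0,\infty)$. Store $\mathrm{sgn}(Ru)$ and any $o(k)$ bits computed from $(u,R)$. Every estimator based on the stored bits, $v$ and $R$ satisfies*
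$$\liminf_{k\to\infty}\mathcal R_k(\rho)\ge V_\circ-\alpha V_{f,m}.$$
*Moreover, $V_*\ge V_\circ$.*

**Proof:** See Appendix F. □

The following lemma collects the values at the two ends of the range. The decimals for the two integrals come from numerical quadrature and are not used in any proof.

**Lemma 2.** *At $\rho=0$, $V_\circ=V_*=V_m=\pi/2$. As $\rho\to1$,*
$$\frac{V_m}{V_1}\to\frac{\sqrt{2/\pi}}{\int w^2\iota(w)\,dw}\approx0.3615,\qquad\frac{V_c}{V_1}\to\frac{2(3-\sqrt2)}{3\pi}\approx0.3365,$$
$$\limsup\frac{V_*}{V_1}\le\frac8{15}-\frac{3\sqrt2}{20}\approx0.3212,\qquad\frac{V_\circ}{V_1}\to\frac1{\sqrt\pi\int\iota(w)\,dw}\approx0.3123.$$

**Proof:** See Appendix G. □

Since $V_{f,m}/V_1\to0$, tagged independent projections are within 3% of the best possible design at high similarity. At $\rho=0$ and $k\le D$, orthogonal projections are asymptotically optimal.

## 4. Conclusion

The Fisher information of sign-full projections is the first term of a series. A tag of negligible length recovers the remaining terms, and no tag of length $o(k)$ recovers more. This lowers Li's constant $\frac4{3\pi}$ to at most $\frac8{15}-\frac{3\sqrt2}{20}$ with the same storage and number of projections.

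The results are asymptotic in $k$ at fixed $\rho$, and we report no experiments. The tag must be computed before $x$ is discarded. For $\rho\ne0$, the exact optimum over all projection matrices remains open.

## Appendix A. Proof of Lemma 1

We use the following fact here and in Appendix F.

**Fact** (Prékopa, 1973; Caffarelli, 2000). *Let $W$ be a standard Gaussian vector conditioned on a convex set of positive measure, and let $e$ be a unit vector. Then $\langle e,W\rangle$ has the law of $T(Z)$, where $Z\sim N(0,1)$ and $T$ is nondecreasing and 1-Lipschitz.*

In particular, $\langle e,W\rangle$ satisfies the Poincaré inequality with constant 1. After centering, its moment generating function is at most $e^{\theta^2/2}$.

Let $\psi(U,y)$ be bounded and put $m(x)=E[\psi|x]$. Inside each cell, $m'(x)=\lambda E[\psi z|x]$, so $m'(x)^2\le\lambda^2\mathrm{Var}(\psi|x)$. The Poincaré inequality on each cell gives
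$$E\,\mathrm{Var}(\psi|U)\le(1+\lambda^2)\,E\,\mathrm{Var}(\psi|x)=t^{-2}E\,\mathrm{Var}(\psi|x).\tag{2}$$
Truncating $\psi$ does not increase its conditional variances. Writing a variance as half the mean squared difference of two independent copies, Fatou's lemma extends (2) to every $\psi$ for which the right side is finite. Such a $\psi$ is therefore square-integrable.

Subtracting $E[\psi|U]$ does not change $V[\psi]$. So we work on the space $\{\psi:E[\psi|U]=0\}$, which contains $S_0$. By (2), the operator $K\psi=E[\psi|x]$ has norm at most $|\rho|$ there. Its adjoint is $E[\,\cdot\,|U,y]$ on functions of $x$ centered given $U$. Hence $ES_n^2\le\rho^{2n}ES_0^2$, and
$$\frac1{V_*}=\sup_\psi\frac{\langle\psi,S_0\rangle^2}{\langle\psi,(1-K^*K)\psi\rangle}=\sum_{n\geq0}\langle S_0,(K^*K)^nS_0\rangle=\sum_{n\ge0}ES_n^2.$$

Next put $\tilde\psi=\psi-E[\psi|x]$, so that $V[\psi]=\|\tilde\psi\|^2/\langle\tilde\psi,S\rangle^2$. Within $\{f\in L^2:E[f|x]=0\}$, the orthogonal complement of the functions $\tilde\psi$ is $\mathcal H$. Thus $1/V_*$ is the squared distance from $S$ to $\mathcal H$. The equality case of Cauchy–Schwarz also gives
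$$V[\psi]=V_*\ \text{ and }\ E\psi S=1\quad\Longrightarrow\quad\tilde\psi-V_*S\in\mathcal H.\tag{3}$$
□

## Appendix B. Proof of Theorem 1

### B.1 The upper bound

Call $F(x,y)$ *piecewise polynomial* if it is a polynomial on each of finitely many rectangles, possibly unbounded, that partition the plane. Write $\bar F=\frac1k\sum_jF(x_j,y_j)$. Let $\Pi$ be the orthogonal projection onto the span of $x^2-1$, $xz$ and $z^2-1$.

**Lemma 3.** *Let $F$ be piecewise polynomial and let $\langle u,v\rangle=\rho_k\to\rho$. In either design, $\sqrt k(\bar F-E_{\rho_k}F)$ has bounded fourth moment and converges in distribution to $N(0,\mathrm{Var}F-\alpha\|\Pi F\|^2)$.*

*Proof.* Let $w_1,w_2,\dots$ be iid standard normal in $\mathbb R^2$, with law $P$ and empirical measures $P_n$. Let $A_r$ be the linear map $(x,z)\mapsto(x,rx+\sqrt{1-r^2}z)$. We can represent $(x_j,y_j)=A_{\rho_k}Cw_j$. In design (G), $C=I$. In design (O), by Gram–Schmidt, $C$ is the inverse Cholesky factor of $I+\Delta=\frac1D\sum_{j\le D}w_jw_j^\top$.

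In design (O), the event $\|\Delta\|>1/2$ has probability $O(e^{-cD})$, while $|x_j|,|y_j|\le\sqrt D$ always. We may therefore ignore this event. With $A=A_{\rho_k}C$,
$$\bar F-E_{\rho_k}F=(P_k-P)(F\circ A)+\big[P(F\circ A)-P(F\circ A_{\rho_k})\big].$$

For bounded $A$, the functions $F\circ A$ have a polynomial envelope. They form a VC-subgraph class, since their subgraphs are described by boundedly many polynomial inequalities of bounded degree. Such a class is Donsker, and the supremum of its empirical process has bounded fourth moment (van der Vaart and Wellner, 1996, Theorems 2.6.7, 2.5.2 and 2.14.1). Also, $A\mapsto F\circ A$ is $L^2$-continuous at $A_\rho$. So the first term is $O(k^{-1/2})$ in $L^4$ and equals $(P_k-P)(F\circ A_\rho)+o_P(k^{-1/2})$.

The bracket vanishes in design (G). In design (O), $CC^\top=I-\Delta+O(\|\Delta\|^2)$. Differentiating the Gaussian density in its covariance shows that the bracket is
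$$-\tfrac12\big\langle E[F(A_{\rho_k}w)(ww^\top-I)],\Delta\big\rangle+O(\|\Delta\|^2)=-P_D(\Pi F)+o_P(D^{-1/2}),$$
and that it is $O(D^{-1/2})$ in $L^4$. The central limit theorem now gives the variance $\mathrm{Var}F-2\alpha\|\Pi F\|^2+\alpha\|\Pi F\|^2$. □

Let $\psi_1,\psi_2,\dots$ be piecewise polynomial functions of $(U,y)$, none a function of $U$ alone. Put $\mu_l(r)=E_r\psi_l$, so that $\mu_l'(r)=E_r\psi_lS$. Assume $\mu_1'>0$. We construct schemes with
$$\limsup_k\mathcal R_k(\rho)\le\inf_lV[\psi_l]-\alpha V_{f,m}\quad\text{for all }\rho.\tag{4}$$

Fix $N\ge2$ and let $I_N=[-1+\frac1N,1-\frac1N]$. The function $W_N=\min_{l\le N}V[\psi_l]$ is continuous in the correlation. Polynomials are dense in Gaussian $L^2$. So for each $r\in I_N$ there are $l\le N$ and a centered polynomial $g(x)$ with $\mu_l'(r)\neq0$ and
$$\mathrm{Var}_r(\psi_l-g)/\mu_l'(r)^2<W_N(r)+1/N.$$
These conditions persist near $r$. Choose a finite cover of $I_N$ by such neighborhoods, with pairs $(l_i,g_i)$. Let $(\chi_i)$ be a continuous partition of unity on $I_N$, compactly supported in these neighborhoods.

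Let $\tilde\rho\in I_N$ minimize $|\mu_1(\cdot)-\bar\psi_1|$, and define
$$\hat\rho=\tilde\rho+\sum_i\chi_i(\tilde\rho)\,\frac{\bar\psi_{l_i}-\mu_{l_i}(\tilde\rho)-\bar g_i}{\mu_{l_i}'(\tilde\rho)}.$$
Let the true similarity be $\rho_k\in I_N$, with $\rho_k\to\rho$. Lemma 3 gives $E(\tilde\rho-\rho_k)^4=O(k^{-2})$. By Taylor's theorem,
$$\hat\rho-\rho_k=\bar F-E_{\rho_k}F+o(k^{-1/2})\ \text{ in }L^2,\qquad F=\sum_i\chi_i(\rho)\frac{\psi_{l_i}-g_i}{\mu_{l_i}'(\rho)}.$$
Convexity gives $\mathrm{Var}F\le W_N+1/N$. Since $EFS=1$ and $\Pi S=S$, we have $\|\Pi F\|^2\ge V_{f,m}$. Lemma 3 and compactness then give, uniformly on $I_N$,
$$kE(\hat\rho-\rho)^2\le W_N-\alpha V_{f,m}+1/N+o(1).$$

The tag stores each $\sqrt k\,\bar g_i$, clipped to $[-L,L]$ and rounded to a multiple of $1/L$. By the fourth moment bound, this changes $\sqrt k\hat\rho$ by $O(1/L)$ in $L^2$. For a suitable $L$, a tag of length independent of $k$ thus achieves $W_N-\alpha V_{f,m}+2/N$ on $I_N$ for all large $k$. Let $N$ grow with $k$ slowly enough that this bound holds and the tag fits in $B_k$ bits. The $W_N$ are continuous and decrease in $N$, so (4) follows.

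Finally, take $\psi_1=yE[x|U]$. Let the other $\psi_l$ range over the functions that are rational polynomials in $y$ on each cell, excluding functions of $U$ alone. They are dense in $L^2(U,y)$ for every $\rho$, because $y$ has Gaussian tails. So $\inf_lV[\psi_l]=V_*$, which proves (a).

### B.2 An information inequality

Let $(X_j,Y_j)$, $j\le n$, be iid standard normal pairs with correlation $r$. Write $\mathbf S=\sum_jS(X_j,Y_j)$ for their total score, and $p_r(y|x)$ for the conditional density. Entropy $H$ and mutual information $I$ are in nats.

**Lemma 4.** *Let $k\le n=O(k)$ and $r=r_k\to\rho$. Let $U=(Q(X_j))_{j\le k}$, and let $M$ be a finite-valued function of $X$ with $H(M)=o(k)$. Then, uniformly over square-integrable $\Psi=\Psi(U,M,Y)$,*
$$(E\,\Psi\mathbf S)^2\le(1+o(1))\,\frac k{V_*}\,E\,\mathrm{Var}(\Psi|X).\tag{5}$$
*The error term depends on $M$ only through the bound on $H(M)$.*

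*Proof.* For $j>k$, let $U_j$ be constant. This is the quantizer with the single cell $\mathbb R$. For it, (2) still holds and $S\in\mathcal H$.

*Step 1: a dense subset of $\mathcal H$.* Consider the functions $a(x)b(y)/p_\rho(y|x)$, where:

- $a$ is bounded, vanishes outside a bounded interval $J$ inside one cell, and has $Ea(x)=0$;
- $b$ is bounded, has compact support, and has $\int b\,dy=0$.

These functions lie in $\mathcal H$. Suppose $f\in\mathcal H$ is orthogonal to all of them. Then $\iint f(x,y)a(x)\phi(x)b(y)\,dx\,dy=0$ for all such $a,b$. So $f$ is additive on every bounded rectangle over a cell, and hence $f=f_1(x)+f_2(U,y)$.

Since $E\,\mathrm{Var}(f_2|x)=Ef^2<\infty$, inequality (2) gives $f_2\in L^2$, and thus $f_1\in L^2$. Therefore $Ef^2=Ef(f_1+f_2)=0$. So the span of these functions is dense in $\mathcal H$.

Fix $\delta>0$. By Lemma 1 and continuity in $r$, there is a finite sum
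$$h=\sum_la_l(x)b_l(y)/p_r(y|x)$$
with $E_r(S-h)^2\le1/V_*+\delta$ for $r$ near $\rho$. For the one-cell quantizer there is such a sum with $E_r(S-h)^2\le\delta$. Use the first sum for $j\le k$ and the second for $j>k$. Constants $C$ below depend on these sums.

*Step 2: adapting $h$ to the tag.* We use the hybrid conditioning of Csiszár and Körner (1978):
$$G_j=(U,M,Y_1,\dots,Y_{j-1},X_{j+1},\dots,X_n).$$
Put $\beta_{jl}=E[a_l(X_j)|G_j]/P(X_j\in J_l|G_j)$, with $0/0=0$, so that $|\beta_{jl}|\le\|a_l\|_\infty$. Define
$$h_j=\sum_l\big(a_l(X_j)-\beta_{jl}1_{J_l}(X_j)\big)\frac{b_l(Y_j)}{p_r(Y_j|X_j)}.$$
Since $\int b_l=0$, we have $E[h_j|X,Y_{<j}]=0$. Also, $E[\Psi|X,Y_{\le j}]$ is a function $\Psi_j(G_j,Y_j)$. Integrating over $Y_j$ and then conditioning on $G_j$ gives
$$E\,\Psi h_j=\sum_lE\Big[\big(a_l(X_j)-\beta_{jl}1_{J_l}(X_j)\big)\int b_l(y)\Psi_j(G_j,y)\,dy\Big]=0.$$
The variables $S(X_j,Y_j)-h_j$ are martingale differences given $X$. Cauchy–Schwarz therefore yields
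$$(E\,\Psi\mathbf S)^2\le E\,\mathrm{Var}(\Psi|X)\sum_{j\le n}E\big(S(X_j,Y_j)-h_j\big)^2.\tag{6}$$

*Step 3: the adaptation is small.* Let $\epsilon_j=I(X_j;G_j|U_j,Y_j)$. The pairs are independent and $M$ is a function of $X$, so
$$\epsilon_j=H(M|U,Y_{\le j},X_{>j})-H(M|U,Y_{<j},X_{\ge j}).$$
The sum telescopes, giving $\sum_j\epsilon_j\le H(M)$.

The variable $\zeta=a_l(X_j)1_{[0,1]}(Y_j)/p_r(Y_j|X_j)$ is bounded. It satisfies $E[\zeta|U_j,Y_j]=0$ and $E[\zeta|G_j]=E[a_l(X_j)|G_j]$. Pinsker's inequality gives
$$E\big|E[a_l(X_j)|G_j]\big|\le E\big|E[\zeta|G_j,Y_j]-E[\zeta|U_j,Y_j]\big|\le C\sqrt{\epsilon_j}.$$
Since $E[\beta_{jl}^21_{J_l}(X_j)]\le\|a_l\|_\infty E|E[a_l(X_j)|G_j]|$, it follows that
$$\sum_jE\big(h_j-h(X_j,Y_j)\big)^2\le C\sum_j\sqrt{\epsilon_j}\le C\sqrt{nH(M)}=o(k).$$
So the sum in (6) is at most $k/V_*+n\delta+o(k)$. As $\delta$ is arbitrary, (5) follows. □

### B.3 The lower bound

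We pass from (5) to a risk bound as Hodges and Lehmann (1951) do. We may assume $|\hat\rho|\le1$. Suppose $\mathcal R_k(\rho)\le A$ along a subsequence. We apply (5) with the shared randomness fixed, including $R$ in design (O), and then average using Jensen's inequality.

*Design (G).* The bias $b(r)=E_r\hat\rho-r$ is $O(k^{-1/2})$ for $|r-\rho|\le k^{-1/4}$. By the mean value theorem, $b'(r_k)\to0$ at some $r_k$ in this interval. Apply (5) with $n=k$ and $\Psi=\hat\rho$. Since $E\hat\rho\,\mathbf S=1+b'(r_k)$, we obtain $A\ge V_*$.

*Design (O).* Take $n=D$, and run the scheme on $u=X/\|X\|$ and $v=Y/\|Y\|$. Given $R$, rotate coordinates so that $x_j=\sqrt DX_j/\|X\|$. Then $Q(x_j)\ne Q(X_j)$ with probability $o(1)$, so the list of corrections from $Q(X_j)$ to $Q(x_j)$ has entropy $o(k)$. Add this list to $M$. Now (5) holds for every square-integrable function of the stored data and $Y$.

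The rest of the argument uses only (5) and $k/D\to\alpha<\infty$. Let $e=\hat\rho-\langle u,v\rangle$, and let $|r-\rho|\le\frac12k^{-1/4}$. Concentration of sample covariances gives $|\langle u,v\rangle-\rho|\le k^{-1/4}$ except with probability $o(1/k)$. Hence $E_re^2\le(A+o(1))/k$. By the mean value theorem, at some such $r=r_k$,
$$E_r\,e\,\mathbf S=\frac d{dr}E_re\to0.$$

Expand the sample correlation, and put $\kappa=\frac r{1+r^2}-\frac r2$. Up to a remainder that is $O(1/D)$ in $L^2$,
$$\langle u,v\rangle-r=\frac1D\sum_j\Big(X_jY_j-\frac r2(X_j^2+Y_j^2)\Big)=\frac{V_{f,m}(r)}D\mathbf S+\kappa\Big(\frac{\|X\|^2+\|Y\|^2}D-2\Big).$$
Take $\Psi=\hat\rho-\kappa\|Y\|^2/D$. Apart from this remainder and a function of $X$, it equals $e+V_{f,m}(r)\mathbf S/D$. Therefore
$$E\,\Psi\mathbf S\to1,\qquad kE\,\mathrm{Var}(\Psi|X)\le A+\alpha V_{f,m}+o(1).$$
By (5), $A\ge V_*-\alpha V_{f,m}$. □

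## Appendix C. Proof of Theorem 2

Given $(U,y)$, the law of $x$ is $N(\rho y,t^2)$ restricted to the cell $U$. So $S_0$ grows at most quadratically in $y$.

Suppose $S_1=0$. For each cell $J$, the analytic function $\xi\mapsto ES_0(J,\rho\xi+tz)$ vanishes on $J$, and hence everywhere. Gaussian convolution is injective on functions of polynomial growth, and $\rho\ne0$, so $S_0=0$. This contradicts
$$E\big[S_0\,yE[x|U]\big]=E\big(E[x|U]\big)^2>0.$$
Thus $S_1\neq0$, and Lemma 1 gives $V_*<V_m$.

For the second claim, normalize $E\,x\,c(x)=1$. Then $Ec^2>1$, because $c$ is a step function. For $\psi=cy-\frac\rho{1+\rho^2}y^2$, direct substitution gives the orthogonal decomposition
$$\tilde\psi=t(c-x)z+V_{f,m}S.$$
Thus $E\psi S=1$ and $V[\psi]=t^2(Ec^2-1)+V_{f,m}$. If $V[\psi]=V_*$, then (3) gives
$$E\big[t(c-x)z-t^2(Ec^2-1)S\,\big|\,U,y\big]=0.$$
Choose a cell with a finite endpoint, and let $\rho y$ tend to infinity beyond that endpoint. The conditional second moment of $x$ stays bounded. So the left side is $(Ec^2-1)\rho y^2/t^2+O(|y|)$, a contradiction.

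Hence $V_*<V[\psi]$. Since $V_{f,m}\le t^2$,
$$V_*-\alpha V_{f,m}<t^2(Ec^2-1)+(1-\alpha)V_{f,m}\le t^2(Ec^2-\alpha)=V_e.\qquad\square$$

## Appendix D. Proof of Theorem 3

Apply (4) to the functions
$$\psi=-\sqrt{2\pi}(sy)_-+ay^2=\sqrt{\pi/2}\,(sy-|y|)+ay^2,\qquad a\in\mathbb Q,$$
listing $a=0$ first. Each has $E\psi=\rho-1+a$, so $E\psi S=1$. The estimator of Appendix B.1 then uses only $\hat\rho_s$, $\|y\|^2$ and the tag.

Write $[f,g]=E\,\mathrm{Cov}(f,g|x)$. Two copies of $y$ that are independent given $x$ have correlation $\rho^2$. This fact and Gaussian integration by parts give
$$[sy,sy]=t^2,\qquad[sy,|y|]=\tfrac2\pi t^2\sin^{-1}\rho,\qquad[|y|,|y|]=1-\tfrac2\pi\big(\sqrt{1-\rho^4}+\rho^2\sin^{-1}(\rho^2)\big),$$
$$[sy,y^2]=2\rho t^2\sqrt{2/\pi},\qquad[|y|,y^2]=(1-\rho^4)\sqrt{2/\pi},\qquad[y^2,y^2]=2(1-\rho^4).$$
Consequently,
$$V[\psi]=2t^2\cos^{-1}\rho+\rho^2\cos^{-1}(\rho^2)-\sqrt{1-\rho^4}-2at^2(1-\rho)^2+2a^2(1-\rho^4),$$
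and the infimum over $a$ is $V_c$.

By the delta method, $V_s$ and $V_{s,n}$ equal $\mathrm{Var}\,\psi$ at $a=0$ and $a=(1-\rho)/2$, respectively. Both are at least $V_c$, since $\mathrm{Var}\,\psi\ge[\psi,\psi]$. □

## Appendix E. Proof of Theorem 4

The variable $T=sy$ has density $2\phi(T)\Phi(\lambda T)$ and is independent of $s$. So $S_0=t^{-3}T\phi(\lambda T)/\Phi(\lambda T)$. The second moment formula for a truncated normal gives
$$E[x^2|s,y]=\rho^2y^2+t^2+\rho t^4S_0.$$
Since $E[S_0|y]=0$, we get $ES_0x^2=\rho t^4/V_m$.

The log-likelihood is smooth and concave in $\lambda$, so the usual expansion $\hat\rho_m-\rho=V_m\bar S_0+o_P(k^{-1/2})$ holds. Hence $\sqrt k(\hat\rho_m-\rho)$ and $(\|x\|^2-k)/\sqrt{2k}$ converge jointly to centered normals $G_1,G_2$. These have variances $V_m$ and $1$, and covariance $\rho t^4/\sqrt2$.

Put $\gamma=\rho t^4/\sqrt\pi$, so that $\gamma=E[G_1\,\mathrm{sgn}\,G_2]$. The limit of $\sqrt k(\hat\rho_b-\rho)$ is $G_1-\gamma\,\mathrm{sgn}\,G_2$, which has variance $V_m-\gamma^2$. □

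## Appendix F. Proof of Theorem 5

Fix $R$ and the shared randomness. Take $X,Y\in\mathbb R^D$ as in Appendix B.2, with correlation $\rho$. Let $N=(\mathrm{sgn}(RX),M)$, where $M$ is a finite-valued function of $X$. We prove that every square-integrable $\Psi(N,Y)$ satisfies
$$(E\,\Psi\mathbf S)^2\le\frac{kE\iota(\sqrt2\lambda Z)+2H(M)}{V_{f,m}}\;E\,\mathrm{Var}(\Psi|X).\tag{7}$$
Since $V_\circ$ is continuous, this gives (5) with $V_\circ$ in place of $V_*$. The risk bound then follows from the last part of Appendix B.3. The case $k=D=1$ without a tag gives $V_*\ge V_\circ$.

*Step 1: splitting the noise.* Write $Y=\rho X+t(Z_1+Z_2)/\sqrt2$, where $X,Z_1,Z_2$ are independent standard Gaussian vectors. Put $d=\sqrt{1+\rho^2}$ and
$$Y'=\frac{\sqrt2\rho X+tZ_1}d,\qquad W=\frac{tX-\sqrt2\rho Z_1}d.$$
Then $Y',W,Z_2$ are independent standard Gaussian vectors, and
$$Y=\frac{dY'+tZ_2}{\sqrt2},\qquad X=\frac td\,(W+\sqrt2\lambda Y').$$
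With $Z_+=(Z_1+Z_2)/\sqrt2$, we have $E[Z_2|Z_+]=Z_+/\sqrt2$ and $E[\langle Z_1,Z_2\rangle|Z_+]=(\|Z_+\|^2-D)/2$. It follows that
$$E[\langle Z_2,W\rangle|X,Y]=\frac{t^2}{\sqrt2d}\,\mathbf S.$$

Let $\xi=E[W|N,Y']$, and let $\Psi^-$ be $\Psi$ with $Z_2$ replaced by $-Z_2$. Since $\Psi$ is a function of $(N,Y',Z_2)$,
$$E\,\Psi\mathbf S=\frac{\sqrt2d}{t^2}E\,\Psi\langle Z_2,\xi\rangle=\frac d{\sqrt2t^2}E\,(\Psi-\Psi^-)\langle Z_2,\xi\rangle.$$
Given $X$, the variables $\Psi$ and $\Psi^-$ are iid. Cauchy–Schwarz therefore gives
$$(E\,\Psi\mathbf S)^2\le\frac{E\|\xi\|^2}{V_{f,m}}\,E\,\mathrm{Var}(\Psi|X).$$

*Step 2: revealing the bits.* Condition on $Y'$, and reveal the signs one at a time. A similar bit-by-bit bound appears in Kipnis and Duchi (2022). Before each step, $W$ is a standard Gaussian vector conditioned on a convex set.

Let $A$ be an event of conditional probability $p$, and let $e$ be a unit vector. By the Fact in Appendix A and rearrangement,
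$$\mathrm{Cov}(\langle e,W\rangle,1_A)\le\mathrm{Cov}\big(T(Z),1_{Z>\Phi^{-1}(1-p)}\big)\le\phi(\Phi^{-1}(p)).$$
The second inequality holds because $Z-T(Z)$ is nondecreasing in $Z$. So revealing a sign of conditional probability $p$ changes the conditional mean of $W$ by a vector of mean squared norm
$$\frac{\|\mathrm{Cov}(W,1_A)\|^2}{p(1-p)}\le q(p):=\iota(\Phi^{-1}(p)),\qquad q(0)=q(1)=0.$$

The function $q$ is concave. To see this, recall that the hazard rate $\eta(w)=\phi(w)/\Phi(-w)$ is convex with $0<\eta'<1$ (Sampford, 1953). Differentiation gives
$$-q'(\Phi(w))=\big(\eta(w)+\eta(-w)\big)\big(2w-\eta(w)+\eta(-w)\big).$$
The right side is odd, and both factors are nonnegative and nondecreasing for $w\ge0$. So $q'$ is nonincreasing.

For a nonzero row $R_j$, the sign is positive with probability $\Phi(\sqrt2\lambda\langle R_j,Y'\rangle/\|R_j\|)$ given $Y'$ alone. By Jensen's inequality, this row contributes at most $E\iota(\sqrt2\lambda Z)$ to $E\|\xi\|^2$. Zero rows contribute nothing.

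Finally, reveal $M$. The moment generating function bound in Appendix A shows that conditioning on an event of probability $p$ moves the mean by at most $\sqrt{2\ln(1/p)}$. This contributes at most $2H(M)$. Martingale increments are orthogonal, so
$$E\|\xi\|^2\le kE\iota(\sqrt2\lambda Z)+2H(M).$$
This proves (7). □

## Appendix G. Proof of Lemma 2

Appendix E gives $1/V_m=t^{-6}E[Z^2\iota(\lambda Z)]$. The values at $\rho=0$ follow from $\iota(0)=2/\pi$ and Lemma 1.

As $\rho\to1$, we have $V_1\sim\pi t^3$, $V_{f,m}\sim t^4/2$ and $\lambda\sim1/t$. Dominated convergence gives
$$E[Z^2\iota(\lambda Z)]\sim\frac{t^3}{\sqrt{2\pi}}\int w^2\iota(w)\,dw,\qquad E\iota(\sqrt2\lambda Z)\sim\frac t{2\sqrt\pi}\int\iota(w)\,dw.$$
These prove the limits for $V_m$ and $V_\circ$.

For $V_c$, put $\beta=\cos^{-1}(\rho^2)\sim\sqrt2t$. Since $\sin\beta-\beta\cos\beta\sim\beta^3/3$, we get $V_c\sim(2-2\sqrt2/3)t^3$.

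For $V_*$, take $\psi=f(sy/t)$ with $f(w)=\frac12E(w+Z)_-^2$. We have $sy/t=\lambda|x|+sz$, where $sz$ is standard normal and independent of $x$. The variable $\lambda|x|$ has density $\frac2\lambda\phi(\xi/\lambda)$ on $\xi>0$. Dominated convergence gives
$$E\,\mathrm{Var}(\psi|x)\sim t\sqrt{2/\pi}\;\Gamma,\qquad\Gamma=\int_0^\infty\mathrm{Var}f(\xi+z)\,d\xi.$$
Also $\int_0^\infty Ef''(\xi+z)\,d\xi=-Ef'(z)=1/\sqrt\pi$. Gaussian integration by parts then gives
$$E\psi S=\frac1tE\big[|x|f'(sy/t)\big]-\frac\rho{t^2}Ef''(sy/t)\sim-\frac{\sqrt2}{\pi t},$$
because the first term is $O(t)$. Hence $V[\psi]/V_1\to\sqrt{\pi/2}\;\Gamma$.

It remains to evaluate $\Gamma$. Let $A,A'$ be centered and jointly normal with variances 2 and covariance $c$. Put
$$G_n(c)=\frac1{n!^2}\int_0^\infty E\,(A-\xi)_+^n(A'-\xi)_+^n\,d\xi,$$
where $w_+^0=1_{w>0}$. Then $\Gamma=G_2(1)-G_2(0)$, and differentiating in the covariance gives $G_n'=G_{n-1}$. Moreover,
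$$G_0(c)=EA_+-\tfrac14E|A-A'|=\frac{1-\frac12\sqrt{2-c}}{\sqrt\pi},\qquad G_1(2)=\tfrac13EA_+^3=\frac4{3\sqrt\pi}.$$
Thus $\sqrt\pi\,G_1(c)=\frac43-(2-c)+\frac13(2-c)^{3/2}$. Integrating over $[0,1]$ gives $\sqrt\pi\,\Gamma=\frac{8\sqrt2}{15}-\frac3{10}$. Therefore
$$\limsup_{\rho\to1}\frac{V_*}{V_1}\le\sqrt{\frac\pi2}\;\Gamma=\frac8{15}-\frac{3\sqrt2}{20}.\qquad\square$$
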